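# Kernel estimation of a regression function with a jump: corrected conditions and an elementary proof of the $L_2$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given for the $L_2$ rates of the jump-adjusted kernel regression estimator of Kang, Koo and Park (2000). A deterministic inequality reduces the problem to the errors in the estimated location and size of the jump. These errors are then bounded directly, without weak convergence or any quoted change-point result. The proof uses three conditions that the original theorem does not display: identifiability of the jump by the one-sided kernel, a bound on the largest error, and a bound on the biases of the preliminary estimators. Counterexamples show that the theorem is false if any one of them is deleted. For the original choice of bandwidths, the argument yields a necessary and sufficient condition for the rate $n^{-2k/(2k+1)}$.

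*Keywords:* Change-point, jump location, jump size, integrated squared error, Markov's inequality, rate of convergence.

## 1. Introduction

A kernel smoother blurs a jump in a regression function. One remedy is to estimate the jump, remove it from the data, smooth what remains, and put the jump back. The main result of Kang, Koo and Park (2000), their Theorem 1, is that this procedure has the same $L_2$ rate as ordinary smoothing of a smooth curve. This paper gives a simpler proof of that result.

The preliminary estimators are due to Müller (1992), and related ones were studied by Wu and Chu (1993a). Wu and Chu (1993b) and Eubank and Speckman (1994) also adjust a smoother for discontinuities.

The observations are

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,\qquad g=f+\Delta H_\tau, \tag{1}$$

where $H_x=1_{[x,1]}$, $0<\tau<1$, $\Delta\neq0$, and $f\in\mathcal C^k([0,1])$ with $k\ge2$. The errors are independent, with mean zero and variance $\sigma^2<\infty$.

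The only earlier proof known to us is the original one. It takes the rate of the location estimator from Müller (1992), where it follows from a functional limit theorem. It takes the rate of the size estimator from a lemma stated without proof. It then bounds the error in the estimated step function and the smoothed version of that error separately.

We replace these steps by three observations.

1. The step function is subtracted and then added back, so its two contributions cancel away from the jump. An error in its height costs only the bandwidth times the squared error.
2. Once the location estimator is known to lie well inside the correct window, its rate follows from one application of Markov's inequality.
3. The bound for the size estimator then follows from the Cauchy–Schwarz inequality.

A single variance calculation serves all three. The only other probabilistic tool in the proof is Bernstein's inequality, which identifies the correct window.

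Several ingredients are borrowed. The difference between a step function and its smoothed version appears in the semiparametric approach of Eubank and Speckman (1994). The second observation is an integral form of the peeling argument for M-estimators (van der Vaart and Wellner, 1996, Theorem 3.2.5), here without shells or a maximal inequality. Truncation followed by an exponential inequality on a grid is the standard way to prove uniform consistency.

The statement of the theorem needs a correction. Under (1) and the kernel assumptions of Sections 2 and 3 alone, it is false. We prove the original bounds, with no loss in any rate, under three further conditions (A1)–(A3), none of which can be deleted.

Section 2 treats the preliminary estimators and Section 3 states the theorems. Section 4 gives the counterexamples, Section 5 contains some remarks, and Section 6 contains the proofs.

## 2. Jump detection

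Throughout, $n$ is large, and $c,C$ are positive constants that depend on neither $n$ nor the data. Every bandwidth $h$ satisfies $h\to0$ and $nh\to\infty$. The symbol $\sim$ means "of the same order", and $\|\cdot\|$ is the norm of $L_2[0,1]$.

Put $s_0=0$, $s_n=1$, and $s_i=(t_i+t_{i+1})/2$ for $0<i<n$. Let $\bar Y$ be the step function equal to $Y_i$ on $[s_{i-1},s_i)$. Define $\bar\varepsilon$, $\bar g$ and $\bar H_x$ in the same way from $\varepsilon_i$, $g(t_i)$ and $H_x(t_i)$. Note that $\bar H_x(u)=H_x(u)$ when $|u-x|>1/n$.

Kang et al. specify their one-sided kernels only by reference to the case $\nu=0$, $\mu=1$ of Müller (1992). We take this to mean that $K_+(v)=K_-(-v)$, where $K_-$ is supported on $[0,1]$, is continuously differentiable there, and satisfies

$$\int_0^1K_-(v)\,dv=1,\qquad \int_0^1v^jK_-(v)\,dv=0\quad(1\le j<k), \tag{2}$$

$$K_-(0)=K_-(1)=0,\qquad K_-'(0)>0. \tag{3}$$

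Their simulations use a kernel with $K_-(0)>0$, and Section 6.4 covers that case too.

With $L(v)=\operatorname{sgn}(v)K_-(|v|)$, the difference between the right and left kernel estimates at $x$ is

$$D_h(x)=\int_{-1}^1L(v)\,\bar Y(x+hv)\,dv .$$

Let $Q\subset(0,1)$ be a closed interval containing $\tau$. The location estimator $\hat\tau$ is the smallest maximizer of $|D_{b_1}|$ on $Q$. The size estimator is $\hat\Delta=D_{b_2}(\hat\tau)$.

Define

$$M(z)=\int_{|z|}^\infty K_-(v)\,dv,\qquad \beta=\int_{-1}^1L(v)f(\tau+b_2v)\,dv .$$

Thus $M(z)$ is the response of $D_h(\tau+hz)$ to the unit step $H_\tau$, and $\beta$ is the contribution of $f$ to $D_{b_2}(\tau)$.

Let $m=k+1$ if $k$ is even and $f\in\mathcal C^{k+1}([0,1])$, and let $m=k$ otherwise. The function $L$ is odd, and by (3) it is Lipschitz on $\mathbb R$. Hence (2) and integration by parts give

$$\int v^jL(v)\,dv=\int v^jL'(v)\,dv=0,\qquad 0\le j<m. \tag{4}$$

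In particular, $\beta=O(b_2^m)$ by Taylor's formula.

The first two conditions prevent a side lobe of $M$ or an outlier from being mistaken for the jump.

**(A1)** $|M(z)|<1$ for all $z\ne0$.

**(A2)** $nb_1/\log n\to\infty$ and $\max_{i\le n}|\varepsilon_i|=o_p(nb_1/\log n)$.

**Lemma 1.** *Let $b_1\le b_2$ and $\delta_n=(b_1/n)^{1/2}+b_1^{m+1}$.*

*(a) Under (A1) and (A2), $\hat\tau-\tau=o_p(b_1)$.*

*(b) Whenever $\hat\tau-\tau=o_p(b_1)$,*

$$|\hat\tau-\tau|=O_p(\delta_n)\qquad\text{and}\qquad b_2(\hat\Delta-\Delta-\beta)^2=O_p(\delta_n).$$

## 3. Curve estimation and asymptotic results

Write the smoother of Gasser and Müller (1979), with bandwidth $b$, as

$$(Sp)(t)=\int_0^1w(t,u)p(u)\,du .$$

For $b\le t\le1-b$, $w(t,u)=b^{-1}K((t-u)/b)$, where $K$ is a kernel of order $k$. For other $t$, boundary kernels of order $k$ take the place of $K$. The properties we require are that, for all $t,u\in[0,1]$,

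$$|w(t,u)|\le \frac Cb\,1\{|t-u|\le b\},\qquad \int_0^1w(t,u)(u-t)^j\,du=1\{j=0\}\quad(0\le j<k). \tag{5}$$

The estimator of Kang et al. is

$$\hat g^*=S(\bar Y-\hat\Delta\bar H_{\hat\tau})+\hat\Delta H_{\hat\tau}. \tag{6}$$

The next lemma does not depend on how the jump is estimated.

**Lemma 2.** *Let $\xi=\bar Y-\Delta H_\tau$. Then $E\|S\xi-f\|^2\le C\{(nb)^{-1}+b^{2k}\}$. Moreover, for arbitrary values $\hat\tau\in Q$ and $\hat\Delta\in\mathbb R$ in (6),*

$$\|\hat g^*-g\|^2\le3\|S\xi-f\|^2+C\left\{b(\hat\Delta-\Delta)^2+|\hat\tau-\tau|+n^{-1}\right\}.$$

Put

$$r_n=\frac1{nb}+b^{2k}+\left(\frac{b_1}{n}\right)^{1/2}.$$

The bound in Theorem 1(a) of Kang et al. has a fourth term, $b_1^{1/4}n^{-3/4}b_2^{-1/2}$. This is the geometric mean of $(b_1/n)^{1/2}$ and $(nb_2)^{-1}$, so it is at most $r_n$ when $b\le b_2$. Their bound is therefore the same as $O_p(r_n)$.

Their proof uses $|\hat\tau-\tau|=O_p((b_1/n)^{1/2})$ and $(\hat\Delta-\Delta)^2=O_p((nb)^{-1})$. Wherever these two inputs are valid, Lemma 2 alone gives their theorem. To dispense with the inputs, we use Lemma 1 and the following bias condition.

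**(A3)** $b_1^{m+1}+b\beta^2=O(r_n)$.

**Theorem 1.** *Assume (1)–(3), (5), (A1) and (A2).*

*(a) If $b_1\le b\le b_2$, then*

$$\int_0^1|\hat g^*(t)-g(t)|^2dt=O_p\left(r_n+b_1^{m+1}+b\beta^2\right).$$

*Under (A3), this is $O_p(r_n)$.*

*(b) If (A3) holds and*

$$b_1\sim n^{-(2k-1)/(2k+1)},\qquad b\sim n^{-1/(2k+1)},\qquad b_2\sim n^{-1/(2k+3)}, \tag{7}$$

*then*

$$\int_0^1|\hat g^*(t)-g(t)|^2dt=O_p\left(n^{-2k/(2k+1)}\right).$$

Condition (A3) holds whenever $nb_2^{2m+1}=O(1)$, because then $b\beta^2=O(1/n)$ and $b_1^{m+1}=O((b_1/n)^{1/2})$. Under (7), it therefore holds if $k$ is even and $f\in\mathcal C^{k+1}$. This is the case in which Taylor's formula gives the bias $O(b_2^{k+1})$ stated in Lemma 1 of Kang et al.

Under (7), condition (A2) holds if $\sup_iE|\varepsilon_i|^p<\infty$ for some $p>k+\frac12$. Indeed, $\max_i|\varepsilon_i|=O_p(n^{1/p})$, while $nb_1\sim n^{2/(2k+1)}$.

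The next theorem shows that, under (7), Lemmas 1(b) and 2 deliver the rate in every case in which it is true. It is not used in the proof of Theorem 1.

**Theorem 2.** *Assume (1)–(3) and (5). Suppose that $b_1\le b\le b_2$, $r_n=o(b_1)$ and $nb_1^{2m+1}=O(1)$, as is the case under (7). Then $\|\hat g^*-g\|^2=O_p(r_n)$ if and only if $\hat\tau-\tau=o_p(b_1)$ and (A3) holds.*

## 4. Counterexamples

Start from the model with $k=2$, $f=0$, $\tau=1/2$, $\Delta=1$, $Q=[1/4,3/4]$ and standard normal errors. Take

$$K_-(v)=12v(1-v)(3-5v),\qquad b_1=n^{-3/5},\quad b=n^{-1/5},\quad b_2=n^{-1/7}.$$

Then (2), (3) and (7) hold. On $[0,1]$, the function $M(z)=1-18z^2+32z^3-15z^4$ decreases from $1$ to $M(3/5)=-0.512$ and then increases to $0$. Hence (A1) holds, and so do (A2) and (A3).

Each example below changes one ingredient and keeps two of the three conditions. In each, $\|\hat g^*-g\|^2$ is not $O_p(n^{-4/5})$, so both parts of the original theorem fail.

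For the first two examples, Theorem 2 and (13) below show that this rate would imply

$$\max_{x\in Q}|D_{b_1}(x)|\to1\quad\text{in probability}. \tag{8}$$

**Example 1: (A1) is deleted.** Add $\lambda\psi'''$ to $K_-$, where $\psi\not\equiv0$ is smooth with compact support in $(0,1)$. This preserves (2) and (3), and it changes $M(z)$ by $-\lambda\psi''(|z|)$. For large $\lambda$, there is a $z_1\in(0,1)$ with $|M(z_1)|>1$. By (11) and (12) below, $D_{b_1}(\tau+b_1z_1)\to M(z_1)$ in probability. Thus (8) fails.

**Example 2: (A2) is deleted.** Let the errors be independent and symmetric, with $P(|\varepsilon_i|>y)=y^{-p}$ for $y\ge1$, where $2<p<5/2$. Their variance is finite. Let $J$ maximize $|\varepsilon_i|$ subject to $t_i\in[1/3,2/3]$. For each $\lambda>0$,

$$P(|\varepsilon_J|\le\lambda nb_1)\le(1-\lambda^{-p}n^{-2p/5})^{n/4}\to0 .$$

At $x=t_J-b_1/4$, the coefficient of $\varepsilon_J$ in $D_{b_1}(x)$ is at least $c/(nb_1)$, since $K_-(1/4)>0$. Condition on all the absolute errors and on all signs except that of $\varepsilon_J$. At least one of its two equally likely signs gives $|D_{b_1}(x)|\ge c|\varepsilon_J|/(nb_1)$. Hence $P(\max_Q|D_{b_1}|>2)\ge\frac12-o(1)$, and (8) fails.

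**Example 3: (A3) is deleted.** Let $f(t)=\operatorname{sgn}(t-\tau)|t-\tau|^s$, where $2<s<21/10$. Then $f\in\mathcal C^2$ and

$$\beta=2b_2^s\int_0^1v^sK_-(v)\,dv=\frac{48(1-s)}{(s+2)(s+3)(s+4)}\,b_2^s .$$

So $b\beta^2\sim n^{-1/5-2s/7}$, which is of larger order than $n^{-4/5}$. By Theorem 2, the rate fails.

## 5. Concluding remarks

The factor $b$ multiplying $(\hat\Delta-\Delta)^2$ in Lemma 2 shows that a wider bandwidth for the jump size is unnecessary. Keep $b_1$ and $b$ as in (7), but take $b_2=b$. Then (A3) holds automatically. Under (A1) and (A2), Theorem 1(a) now gives the rate $n^{-2k/(2k+1)}$ for every $f\in\mathcal C^k$, including the function in Example 3.

We have treated only the integrated squared error. The pointwise normal limit in Theorem 2 of Kang et al. is not considered here.

## 6. Proofs

### 6.1. Proofs of Lemma 2 and Theorem 1

We begin with the variance calculation. Let $|\phi|\le C$, with $\phi(v)=0$ unless $|v|\le1$ and $x+hv\in[0,1]$. Then

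$$E\left(\int\phi(v)\,(\xi-f)(x+hv)\,dv\right)^2\le\frac C{nh}. \tag{9}$$

To see this, write $\xi-f=(\bar g-g)+\bar\varepsilon$. Since $\int_0^1|\bar g-g|\le C/n$, the first part contributes at most $C/(nh)$ to the integral. The second contributes $\sum_i w_i\varepsilon_i$, where $|w_i|\le C/(nh)$ and $\sum_i|w_i|\le C$. This sum has mean zero and variance $\sigma^2\sum_iw_i^2\le C/(nh)$, which proves (9).

*Proof of Lemma 2.* By (5) and Taylor's formula, $|Sf-f|\le Cb^k$. Together with (9), applied with $x=t$, $h=b$ and $\phi(v)=b\,w(t,t+bv)$, this gives the first assertion.

For the second, (6) gives the identity

$$\hat g^*-g=(S\xi-f)+(\hat\Delta-\Delta)U+\Delta V, \tag{10}$$

where

$$U=H_{\hat\tau}-S\bar H_{\hat\tau},\qquad V=(H_{\hat\tau}-H_\tau)-S(\bar H_{\hat\tau}-H_\tau).$$

By (5), $S$ has norm at most $C$ on both $L_\infty$ and $L_1$. In particular, $|U|\le C$ and $|V|\le C$.

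If $|t-\hat\tau|>b+1/n$, then $\bar H_{\hat\tau}$ equals the constant $H_{\hat\tau}(t)$ on the support of $w(t,\cdot)$, so $U(t)=0$. Therefore $\|U\|^2\le Cb$. The $L_1$ bound on $S$ gives

$$\|V\|^2\le C\int_0^1|V|\le C\left(|\hat\tau-\tau|+n^{-1}\right).$$

Taking squared norms in (10) finishes the proof. □

*Proof of Theorem 1.* By Lemma 1, which is proved next, $|\hat\tau-\tau|=O_p(\delta_n)$ and

$$b(\hat\Delta-\Delta)^2\le2b\beta^2+2b_2(\hat\Delta-\Delta-\beta)^2=2b\beta^2+O_p(\delta_n).$$

Substituting these bounds in Lemma 2 gives (a). Under (7), all three terms of $r_n$ are of order $n^{-2k/(2k+1)}$, which gives (b). □

### 6.2. Proof of Lemma 1

Changing the sign of the data if necessary, assume that $\Delta>0$. Since $\bar Y=\Delta H_\tau+\xi$,

$$D_h(\tau+hz)=\Delta M(z)+R_h(z),\qquad R_h(z)=\int L(v-z)\,\xi(\tau+hv)\,dv. \tag{11}$$

As $L$ is Lipschitz, $R_h$ is absolutely continuous, with

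$$R_h'(z)=-\int L'(v)\,\xi(\tau+hz+hv)\,dv.$$

Apply (9) with $\phi=L$ and with $\phi=L'$. By (4) and Taylor's formula, $f$ contributes $O(h^m)$ to each of $R_h$ and $R_h'$. Hence

$$E R_h(z)^2+E R_h'(z)^2\le C\eta_h^2\quad(|z|\le1),\qquad \eta_h=h^m+(nh)^{-1/2}. \tag{12}$$

Write $\hat z=(\hat\tau-\tau)/b_1$, $R=R_{b_1}$ and $\eta=\eta_{b_1}$, so that $\delta_n=b_1\eta$.

*Proof of (a).* By (A2), we can choose $a_n\to\infty$ with $a_n=o(nb_1/\log n)$ and $P(\max_i|\varepsilon_i|>a_n)\to0$. Put

$$e_i=\varepsilon_i1\{|\varepsilon_i|\le a_n\},\qquad N(x)=\int L(v)\,\bar e(x+b_1v)\,dv=\sum_iw_i(x)e_i .$$

With probability tending to one, $e_i=\varepsilon_i$ for all $i$. On that event, uniformly in $x\in Q$,

$$D_{b_1}(x)=\Delta M\left(\frac{x-\tau}{b_1}\right)+N(x)+O\left(b_1^m+\frac1{nb_1}\right).$$

Also $|Ee_i|\le\sigma^2/a_n$, so $EN(x)\to0$ uniformly.

Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.9) states that independent centered variables with $|X_i|\le A$ and $\sum_i EX_i^2\le B$ satisfy

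$$P\left(\Big|\sum_iX_i\Big|>y\right)\le2\exp\left(-\frac{y^2}{2B+2Ay/3}\right).$$

For $X_i=w_i(x)(e_i-Ee_i)$, we may take $A=Ca_n/(nb_1)$ and $B=C/(nb_1)$. For each fixed $y>0$, this gives $P(|N(x)-EN(x)|>y)=o(1/n)$ uniformly in $x$.

A union bound therefore controls $N$ on a grid in $Q$ with $O(n)$ points and mesh at most $1/n$. Since $\int|L(v+y)-L(v)|\,dv\le C|y|$, the function $N$ varies by at most $Ca_n/(nb_1)\to0$ between neighboring grid points. Hence $\sup_Q|N|=o_p(1)$.

Now $|D_{b_1}(\hat\tau)|\ge|D_{b_1}(\tau)|$ implies $|M(\hat z)|\ge1-o_p(1)$. As $M$ is continuous and vanishes outside $[-1,1]$, (A1) gives $\hat z=o_p(1)$.

*Proof of (b): location.* Suppose that $\hat z=o_p(1)$. By (12),

$$\sup_{|z|\le1}|R(z)|\le|R(0)|+\int_{-1}^1|R'(z)|\,dz=o_p(1),$$

and therefore

$$D_{b_1}(\hat\tau)\to\Delta\quad\text{in probability}. \tag{13}$$

So, with probability tending to one, $D_{b_1}(\hat\tau)=|D_{b_1}(\hat\tau)|\ge D_{b_1}(\tau)$. By (3), $1-M(z)=\int_0^{|z|}K_-\ge cz^2$ near zero. Thus, with probability tending to one, $|\hat z|\le1$ and

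$$c\hat z^2\le\Delta\{1-M(\hat z)\}\le R(\hat z)-R(0)\le\int_{|z|\le|\hat z|}|R'(z)|\,dz. \tag{14}$$

Let $\rho>0$. If $|\hat z|>\rho$, then $\hat z^2\ge\max(z^2,\rho^2)$ throughout the last integral. Dividing (14) by $\hat z^2$ gives

$$c\le\int_{-1}^1\frac{|R'(z)|}{\max(z^2,\rho^2)}\,dz .$$

The right side does not involve $\hat z$. Since $\int_{\mathbb R}dz/\max(z^2,\rho^2)=4/\rho$, its expectation is at most $C\eta/\rho$ by (12). Markov's inequality with $\rho=\lambda\eta$ yields

$$P(|\hat z|>\lambda\eta)\le C/\lambda+o(1)\qquad\text{for every }\lambda>0 .$$

Hence $|\hat\tau-\tau|=O_p(b_1\eta)=O_p(\delta_n)$.

*Proof of (b): size.* With probability tending to one, $|\hat\tau-\tau|\le b_2$. On that event, (11), the Cauchy–Schwarz inequality and (12) give

$$b_2\{D_{b_2}(\hat\tau)-D_{b_2}(\tau)\}^2\le|\hat\tau-\tau|\int_{-1}^1\{\Delta M'(z)+R_{b_2}'(z)\}^2dz=O_p(\delta_n).$$

By (9),

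$$b_2\{D_{b_2}(\tau)-\Delta-\beta\}^2=b_2\left(\int L(v)(\xi-f)(\tau+b_2v)\,dv\right)^2=O_p(1/n).$$

Since $1/n=O(\delta_n)$, the two bounds prove the assertion. This also completes the proof of Theorem 1. □

### 6.3. Proof of Theorem 2

Conditions (A1) and (A2) entered the proof of Theorem 1 only through $\hat\tau-\tau=o_p(b_1)$. This proves sufficiency.

Conversely, suppose that $\|\hat g^*-g\|^2=O_p(r_n)$. By (10) and the first assertion of Lemma 2, the function

$$G=(\hat\Delta-\Delta)U+\Delta V=\hat\Delta H_{\hat\tau}-\Delta H_\tau-S(\hat\Delta\bar H_{\hat\tau}-\Delta H_\tau)$$

satisfies $\|G\|^2=O_p(r_n)$. On $[b,1-b]$, the function $SH_x(t)=\int_{-\infty}^{(t-x)/b}K$ has Lipschitz constant at most $C/b$. The same is true of $S\bar H_{\hat\tau}$, because $\bar H_{\hat\tau}$ is itself a unit step.

Suppose that a function has a jump of absolute size $A$, and has Lipschitz constant at most $CA/b$ on the two adjacent open intervals of length $\ell\le b$. One of its one-sided limits is at least $A/2$ in absolute value. The function is then at least $A/4$ in absolute value on an interval of length $c\ell$, so its squared norm is at least $cA^2\ell$.

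Apply this to $U$ with $A=1$ and $\ell=b$. If $\hat\tau\ne\tau$, apply it also to the larger jump of $G$, with $A=\max(|\hat\Delta|,|\Delta|)$ and $\ell=\min(|\hat\tau-\tau|,b)$. All the intervals involved lie in $[b,1-b]$ for large $n$. We obtain

$$\|U\|^2\ge cb,\qquad \|G\|^2\ge c\Delta^2\min(|\hat\tau-\tau|,b).$$

Since $r_n=o(b_1)$ and $b_1\le b$, the second inequality gives $|\hat\tau-\tau|=O_p(r_n)=o_p(b_1)$. Hence $\|V\|^2=O_p(r_n)$, and the first inequality gives

$$cb(\hat\Delta-\Delta)^2\le\|G-\Delta V\|^2=O_p(r_n).$$

The assumption $nb_1^{2m+1}=O(1)$ implies $b_1^{m+1}=O(r_n)$ and $\delta_n=O(r_n)$. So Lemma 1(b) gives $b(\hat\Delta-\Delta-\beta)^2=O_p(r_n)$. It follows that the nonrandom quantity $b\beta^2$ is $O(r_n)$, and (A3) holds. □

### 6.4. Kernels with $K_-(0)>0$

Lemma 1 and both theorems remain true if (3) is replaced by $K_-(0)>0$. This includes the kernel $6(1-v)(1-2v)$ used in the simulations of Kang et al.

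In this case $L$ has bounded variation and still has the vanishing moments in (4). So $\int|L(v+y)-L(v)|\,dv\le C|y|$, and only the proof of Lemma 1(b) changes.

The process $W(y)=\int_{-2}^y\bar\varepsilon(\tau+hv)\,dv$, $|y|\le2$, linearly interpolates partial sums of independent centered variables. Kolmogorov's inequality gives

$$P\left(\sup_{|y|\le2}|W(y)|>\lambda\right)\le\frac{EW(2)^2}{\lambda^2}\le\frac{C}{nh\lambda^2}.$$

After integration by parts, the contribution of $\bar\varepsilon$ to $R_h(z)$ is at most $C\sup|W|$ in absolute value for $|z|\le1$. Hence, uniformly in $|z|\le1$,

$$R_h(z)=\int L(v)f(\tau+hz+hv)\,dv+O_p((nh)^{-1/2})=O_p(\eta_h). \tag{15}$$

In particular, (13) still holds. Now $1-M(z)\ge c|z|$ near zero, so the middle inequality of (14) gives $|\hat z|=O_p(\eta)$ directly. Since $M$ and $f$ are Lipschitz, (11) and (15) also give

$$|\hat\Delta-\Delta-\beta|\le C|\hat\tau-\tau|/b_2+O_p((nb_2)^{-1/2}).$$

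Square this and multiply by $b_2$. As $|\hat\tau-\tau|\le b_2$ with probability tending to one, the result is $O_p(\delta_n)$. □
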